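# CHANGE POINT THRESHOLDS FORM A COMPLETE CLASS FOR TAIL ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** – We observe i.i.d. heavy-tailed variables whose local Pareto index stays within an unknown monotone envelope of its limit. The body of the law may be arbitrary. We determine all the accuracies that a single estimator can guarantee, with probability tending to one, over an arbitrary family of envelopes. The criterion is an explicit series, and it is the same for the tail index and for extreme quantiles. We then prove that whatever any estimator guarantees is also guaranteed, up to a factor $1+o(1)$, by the Pareto maximum likelihood fit above a threshold chosen by a change point test. If the test allows only two regimes, the loss is at most the factor $2/(2-e^{-3/2})=1.1255\ldots$, and this constant is exact.

**Keywords:** Change point; Complete class; Hill estimator; Threshold selection; Value at risk

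## 1. Introduction

Let $X_1,\dots,X_n$ be independent positive variables with distribution function $F$. Write $x_s=F^{\leftarrow}(1-s)$ and $Q(s)=\log x_s$, and call $g(s)=-sQ'(s)$ the local index. An *envelope* is a nondecreasing function $\omega:(0,1)\to[0,\infty]$ with $\omega(0+)=0$. We write $F\in\mathcal F(\omega)$ if, inside the interval where $\omega$ is finite, $Q$ is locally absolutely continuous and

$$|\log(g(s)/\gamma)|\le\omega(s)\quad\text{a.e.}\tag{1}$$

for some $\gamma>0$. Nothing is assumed where $\omega=\infty$. Every heavy-tailed law satisfying the von Mises condition belongs to such a class. We want to estimate the tail index $\gamma$ and the value at risk $x_p$, $p\le1/n$, without knowing $\omega$.

Picard and Tribouley [17] studied the case where $g$ is a step function with two values. Their motivation was the choice of the number of tail observations, which they proposed to treat as a change point problem. They left open the case of a general first regime. We show that their proposal is optimal in a strong sense: every estimator is matched, on all the classes $\mathcal F(\omega)$ at once and with asymptotic constant one, by the Hill estimator [12] above a threshold selected by a likelihood ratio test for piecewise Pareto laws. The two-regime likelihood ratio of [17] comes within 12.6% of every estimator, and no closer in general.

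Many threshold rules exist; Belzile and Davison [1] review more than forty. For a known envelope, optimal rates and minimax bounds are due to Hall and Welsh [11] and Drees [6]. For $\omega(s)=Cs^\rho$ with $\rho$ unknown, the adaptive rate $(\log\log n/n)^{\rho/(2\rho+1)}$ comes from Carpentier and Kim [4] and Boucheron and Thomas [2], the latter using a variant of the rule of Drees and Kaufmann [7]. Lederer, Sabourin and Taheri [13] work under weaker assumptions. The closest procedure to ours is that of Grama and Spokoiny [10], who use successive two-regime tests and obtain optimal rates up to logarithmic factors. Tests with several regimes appear in Northrop and Coleman [16]. The oracle inequalities in this literature compare one threshold with other thresholds, and the lower bounds concern one class or the scale of power envelopes. To our knowledge, neither the set of attainable accuracies nor a complete class of procedures was known.

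We borrow several ideas from other settings. Adaptation by comparison of estimators, and its price, go back to Lepski [14]; see Cai and Low [3] for a general theory. Truncated envelopes serve as least favourable perturbations in Lepski and Spokoiny [15]. Critical values depending on the scale are used by Dümbgen and Spokoiny [8]. Our summability argument is of a type familiar in sequential testing since Farrell [9].

## 2. Study of the attainable accuracies

A *specification* $\mathcal C$ is a sequence of sets $\mathcal C_n$ of pairs $(\omega,r)$, where $\omega$ is an envelope and $n^{-1/2}\le r\le\bar r_n$, with $\bar r_n\to0$. The pair $(\omega,r)$ asks for accuracy $r$ on $\mathcal F(\omega)$. The envelopes need not be nested or regular, and may depend on $n$. An estimator $T_n$ of $\gamma$ *meets $\mathcal C$ within the factor $b$* if

$$\inf_{(\omega,r)\in\mathcal C_n}\ \inf_{F\in\mathcal F(\omega)}\mathbb P_F\big(|\log(T_n/\gamma)|\le br\big)\to1.\tag{2}$$

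For quantiles, put

$$D=\log\frac1{npr^2},\qquad R(\omega,r,p)=\int_p^{1/(nr^2)}\big(r+\min(\omega(s),r)\big)\frac{ds}s .$$

We have $rD\le R\le2rD$. For $r<e^{-2}$, $R$ is continuous and increasing in $r$, so prescribing $R$ is another way of prescribing $r$. An estimator $T_n'$ of $x_p$ meets $\mathcal C$ within the factor $b$ if

$$\inf_{(\omega,r)\in\mathcal C_n}\ \inf_{F\in\mathcal F(\omega)}\mathbb P_F\big(|\log(T'_n/x_p)|\le b\gamma R(\omega,r,p)\big)\to1.\tag{3}$$

In both cases, we say that the estimator *meets $\mathcal C$* if it does so within every factor $b>1$.

Define the information of a pair by

$$I(\omega,r)=\frac n2\int_0^1(r-\omega(s))_+^2\,ds .$$

It satisfies

$$I(\omega,\lambda r)\ge\lambda^2I(\omega,r)\qquad(\lambda\ge1).\tag{4}$$

The *level* of a pair is the integer $\nu$ such that $e^{-\nu-1}<r\le e^{-\nu}$. Let $I_{n,\nu}(\lambda)$ be the infimum of $I(\omega,\lambda r)$ over the pairs of $\mathcal C_n$ of level $\nu$, with $\inf\emptyset=\infty$, and set

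$$S_n(\lambda)=\sum_\nu e^{-I_{n,\nu}(\lambda)}.$$

THEOREM 1. – *Let $\mathcal C$ be a specification and $0<p_n\le1/n$. The following are equivalent:*

*(i) some estimator of $\gamma$ meets $\mathcal C$;*

*(ii) some estimator of $x_{p_n}$ meets $\mathcal C$;*

*(iii) $S_n(\lambda)\to0$ for every $\lambda>1$.*

Thus each level of accuracy is charged once, for its hardest envelope. Adaptation to the shape of the envelope within a level costs nothing.

## 3. Estimation

Let $Y_1\ge\dots\ge Y_n$ be the ordered values of the $\log X_i$, and put

$$Z_i=i(Y_i-Y_{i+1}),\qquad H_k=\frac1k\sum_{i\le k}Z_i,\qquad\varphi(u)=u-1-\log u .$$

Here $H_k$ is the Hill estimator. Fix $m\ge1$. For $j\le k/(m+1)$, cut $\{1,\dots,k\}$ into $m$ consecutive blocks $B_1,\dots,B_m$ of length $j$, followed by a last block $B_{m+1}$. Let $\bar Z_l$ be the mean of the $Z_i$ on $B_l$, and

$$\Lambda(j,k)=\sum_{l=1}^{m+1}|B_l|\,\varphi(\bar Z_l/H_k)=\min_{c>0}\sum_{l=1}^{m+1}|B_l|\,\varphi(\bar Z_l/c),\tag{5}$$

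with $\Lambda=\infty$ if a block mean vanishes. On the $k$ largest observations, this is the log-likelihood ratio of $m+1$ Pareto regimes against a single one. For $m=1$ the alternative is the model of [17].

Given deterministic critical values $L_n(j)$, call $k$ *accepted* if $\Lambda(j,k)\le L_n(j)$ for all $1\le j\le k/(m+1)$. The estimators are

$$\hat k=\max\{k<n:\ k\text{ is accepted}\},\qquad\hat\gamma=H_{\hat k},\qquad\hat x_p=e^{Y_{k'+1}}\Big(\frac{k'}{np}\Big)^{\hat\gamma},$$

where $k'=\max(1,\lfloor\hat k/(m+1)\rfloor)$. The last formula is Weissman's extrapolation [18], started from rank $k'$.

We call a sequence $L_n:[1,\infty)\to\mathbb R$ *admissible* if

$$|L_n(x)-L_n(y)|\le|\log(x/y)|,\qquad\inf L_n\to\infty,\qquad\sup_n\int_1^ne^{-\theta L_n(x)}\frac{dx}x<\infty$$

for some $\theta\in(0,1)$. An example is $L_n=c\log\log n$ with $c>1$. Finally, let

$$\kappa=\frac2{2-e^{-3/2}}=1.1255\ldots$$

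Our main result is the following complete class theorem.

THEOREM 2. – *Let $\mathcal C$ be a specification met by some estimator of $\gamma$ or of $x_{p_n}$.*

*(a) There are deterministic $m_n$ and $L_n$ such that $\hat\gamma$ and $\hat x_p$ both meet $\mathcal C$, the latter simultaneously for all $p\le1/n$.*

*(b) For $m=1$ and any $b>\kappa$, the same holds within the factor $b$, with admissible critical values.*

*(c) The constant $\kappa$ is exact. There is a specification satisfying the conditions of Theorem 1 that $\hat\gamma$, with $m=1$, meets within no factor $b<\kappa$, whatever the admissible critical values.*

To compare with a given estimator, choose $\delta_n\to0$ and let $\mathcal C_n$ consist of all the pairs on which it fails with probability at most $\delta_n$. The change point rule never uses the value of this competitor, only the nonrandom list of its guarantees.

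Guarantees of fixed confidence, such as bounds on the median or the root mean square error, can escape Theorem 2 only on very few of the roughly $\frac12\log n$ levels.

COROLLARY. – *Suppose only that, for every $b>1$, the left side of (2), or of (3), has a positive lower limit. Let $a_n\to\infty$ arbitrarily slowly. Then (a) and (b) hold after deleting at most $a_n$ levels from $\mathcal C_n$.*

This leaves room for the gain in mean square error that kernel weights bring when the envelope is known [5,6]. Note also that the comparison concerns guarantees over the classes (1). Bias corrections that exploit an exact expansion of $g$ use further information.

The next result describes what a given rule achieves. Put $\kappa_1=\kappa$, and $\kappa_m=(1-(m+1)^{-1/2})^{-1}$ for $m\ge2$. The latter values are not optimized; we only need $\kappa_m\to1$.

THEOREM 3. – *Fix $m$ and an admissible sequence $L_n$. Let $\mathcal C$ be a specification whose pairs all satisfy*

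$$I(\omega,r)\ge L_n(r^{-2}).\tag{6}$$

*Then $\hat\gamma$ meets $\mathcal C$ within any factor $b>\kappa_m$. If $m=1$ and the envelopes take only the values $0$ and $\infty$, any $b>1$ will do. If moreover $\log L_n(r^{-2})=o(\log(1/r))$ uniformly on $\mathcal C_n$, the same conclusions hold for $\hat x_p$, simultaneously for all $p\le1/n$.*

### 3.1. Examples

Let $r_n(\omega)$ solve $I(\omega,r)=\log\log n$. By (4), the pairs $(\omega,r_n(\omega))$ with $r_n(\omega)\le\bar r_n$ satisfy (iii). Hence a single change point rule attains all these accuracies, three of which are given in Table 1.

Table 1

| Model | $\omega(s)$ | $r_n(\omega)$ |
|---|---|---|
| Pareto tail of mass $t$, arbitrary first regime | $0$ for $s\le t$, $\infty$ beyond | $\left(\dfrac{2\log\log n}{nt}\right)^{1/2}$ |
| Polynomial bias | $Cs^\rho$ | $\left(\dfrac{(\rho+1)(2\rho+1)C^{1/\rho}\log\log n}{\rho^2n}\right)^{\rho/(2\rho+1)}$ |
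| Logarithmic bias | $C/\log(1/s)$ | $(C+o(1))/\log n$ |

On a family occupying a number of levels of order $\log n$, the accuracies $cr_n(\omega)$ with $c<1$ cannot be met, since then $S_n(c^{-1/2})\to\infty$. This applies to the first row with $n^{-1/2}\le t\le1$, and to the second with $\rho$ in an interval. The first row concerns the extension announced in [17], and there two regimes suffice by Theorem 3.

The price need not be spread evenly. The sequence $L_n(x)=a_n+c\log(c+|\log(x/n)|)$ is admissible for $c>1$ and any $a_n\to\infty$. With $a_n=o(\log\log n)$, it is at most $(c+o(1))\log\log n$ on $[1,n]$. In the first row with $t$ fixed, it gives an error $O_P(\sqrt{a_n/n})$.

## 4. Proofs

### 4.1. Proof of Theorem 1, Theorem 2(a,b) and the Corollary

The proof has two ingredients. The necessity of (iii) is Proposition 1 (Section 4.2). Its sufficiency follows from Theorem 3 (Section 4.3), as we now show.

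Assume (iii), fix $\lambda>1$, and set

$$L_n(x)=\min\Big\{\log\frac x{\bar r_n},\ \inf_{(\omega,r)\in\mathcal C_n}\big[\lambda I(\omega,\lambda r)+|\log(\lambda^4r^2x)|\big]\Big\}.$$

This function has the required Lipschitz property, and $\inf L_n\to\infty$ by (iii). Moreover

$$e^{-L_n(x)/\lambda}\le(\bar r_n/x)^{1/\lambda}+C\sum_\nu e^{-I_{n,\nu}(\lambda)}e^{-|\log x-2\nu|/\lambda}.$$

The integral of the right side against $dx/x$ on $[1,\infty)$ tends to zero, so $L_n$ is admissible.

By (4), the pairs $(\omega,\lambda^2r)$ satisfy (6). Also $L_n((\lambda^2r)^{-2})\le3\log(1/r)$ and $R(\omega,\lambda^2r,p)\le\lambda^2R(\omega,r,p)$. By Theorem 3, $\hat\gamma$ and $\hat x_p$ meet $\mathcal C$ within any factor larger than $\lambda^2\kappa_m$. Taking $m=1$ gives (b). Letting $m\to\infty$ and $\lambda\downarrow1$ slowly enough with $n$ gives (a), hence (i) and (ii).

For the Corollary, Proposition 1 shows that $S_n(\lambda)=O(1)$ for each $\lambda>1$. Choose $\lambda_n\downarrow1$ so slowly that $S_n(\lambda_n)\le\log a_n$ for large $n$. Delete the levels whose term in $S_n(\lambda_n)$ exceeds $(\log a_n)/a_n$; there are at most $a_n$ of them. For fixed $\lambda>1$ and large $n$, (4) gives $I_{n,\nu}(\lambda)\ge\lambda I_{n,\nu}(\lambda_n)$. The remaining part of $S_n(\lambda)$ is therefore at most $(\log a_n)((\log a_n)/a_n)^{\lambda-1}$, which tends to zero. ∎

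### 4.2. The summability condition

PROPOSITION 1. – *If, for every $b>1$, the left side of (2), or of (3), has a positive lower limit, then $S_n(\lambda)=O(1)$ for every $\lambda>1$. If it tends to one for every $b>1$, then $S_n(\lambda)\to0$ for every $\lambda>1$.*

*Proof.* – Fix $1<\lambda<2$ and $1<b<(\lambda+1)/2$. Throughout, $n$ is large and the constants do not depend on $n$ or on the pair $(\omega,r)$. Put $I=I(\omega,\lambda r)$, $s_1=1/(nr^2)$ and

$$h(s)=\begin{cases}\lambda r+\min(\omega(s),r),&s\le s_1,\\(\lambda r-\omega(s))_+,&s>s_1.\end{cases}$$

Let $F^\pm$ have local index $e^{\pm h}$ and $Q(1-)=0$. These laws belong to $\mathcal F(\omega)$, with $\gamma=e^{\pm\lambda r}$. Let $F^0$ be the Pareto law with $Q(s)=\log(1/s)$. We have $0\le h\le3r$ and $J:=\frac n2\int h^2\le I+9/2$.

*Change of measure.* At the point $\log X=Q^\pm(s)$, the log-likelihood ratio of $F^\pm$ to $F^0$ equals

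$$\zeta(s)=\int_s^1(e^{\pm h(t)}-1)\frac{dt}t\mp h(s).$$

Its mean under $F^\pm$ is $\int(e^{\pm h}-1\mp h)\le e^{3r}J/n$. Hardy's inequality gives $\|\zeta\|_2\le(2e^{3r}+1)\|h\|_2\le4\|h\|_2$. For the whole sample, the log-likelihood ratio thus has mean at most $e^{3r}J$ and variance at most $32J$. If an event $A$ satisfies $\mathbb P^+(A)\ge\pi_0>0$, Chebyshev's inequality yields

$$\mathbb P^0(A)\ge\frac{\pi_0}2\exp\big(-e^{3r}J-8\sqrt{J/\pi_0}\big)\ge c\,e^{-\lambda I}.\tag{7}$$

*Location of the estimator.* In case (2), put $\Theta=\log T_n$ and $e_\nu=e^{-\nu}$. Under $F^\pm$, the event in (2) implies $(\lambda-b)r\le\pm\Theta\le(\lambda+b)r$.

In case (3), put $\Theta=\log(pT_n')$ and $e_\nu=e^{-\nu}(\nu+\log(1/np))$. We have $\log(px_p^\pm)=\int_p^1(e^{\pm h}-1)\,ds/s$, whence

$$\pm\log(px_p^\pm)\ge(1-o(1))\big(R+(\lambda-1)rD\big)\ge(1-o(1))\frac{\lambda+1}2R .$$

So the event in (3) implies $\pm\Theta\ge crD$. Suppose in addition that $I\le r^{-2}$. For $s>s_1$, monotonicity gives $nsh(s)^2\le2I$, so that $h(s)\le\min(2r,\sqrt{2s_1/s})$. Then $\int_{s_1}^1h\,ds/s\le Cr\log(1/r)\le CrD$, and the event in (3) also implies $|\Theta|\le CrD$.

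*Summation.* In both cases, for a pair of level $\nu$ with $I\le r^{-2}$, success under $F^+$ implies the event

$$A_\nu=\{ce_\nu\le\Theta\le Ce_\nu\}.$$

Since $e_{\nu+1}/e_\nu\le2/e$ for $\nu\ge1$, each outcome lies in a bounded number of these events. Hence $\sum_\nu\mathbb P^0(A_\nu)\le C$. The pairs of level $\nu$ with $I>r^{-2}$ have $e^{-I}\le\exp(-e^{2\nu})$, which is summable. By (7), $\sum_\nu e^{-\lambda I_{n,\nu}(\lambda)}\le C$, and (4) gives

$$S_n(\lambda^2)\le C\exp\Big(-(\lambda^2-\lambda)\inf_\nu I_{n,\nu}(\lambda)\Big).\tag{8}$$

Since $S_n$ is nonincreasing and $\lambda$ may be close to one, this proves the first assertion.

If the success probability tends to one, the sign of $\Theta$ tests $F^+$ against $F^-$ with vanishing errors. Suppose that $I$ stays bounded along a sequence of pairs. The Kullback bound above then makes the squared Hellinger distances from $F^\pm$ to $F^0$, and hence between $F^+$ and $F^-$, of order $O(1/n)$. No such test can exist in that case. So the infimum in (8) tends to infinity. ∎

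### 4.3. Proof of Theorem 3

It suffices to treat an arbitrary sequence of pairs satisfying (6) and of laws $F\in\mathcal F(\omega)$. Replacing $X$ by $X^{1/\gamma}$ leaves $\hat k$ unchanged, so we take $\gamma=1$.

Write $Y_i=Q(U_i)$, where $U_1<\dots<U_n$ are uniform order statistics. By Rényi's representation, the $E_i=i\log(U_{i+1}/U_i)$ are independent standard exponential variables. We extend them to an infinite sequence and put $W_i=\sum_{i'\le i}(E_{i'}-1)$. By (1),

$$|\log(Z_i/E_i)|\le\omega(U_{i+1}).\tag{9}$$

For any $1\le K\le n$ we have

$$\max_i\frac{|W_i|}{i\vee K}+\max_{i<n}\frac{|nU_{i+1}-i|}{i\vee K}=O_P(K^{-1/2}).\tag{10}$$

This follows from the Hájek–Rényi inequality, after writing the $U_i$ as ratios of sums of exponential variables.

Let $\bar E_l$ be the mean of the $E_i$ on $B_l$, and $N(j)=\sum_{l\le m}j\varphi(\bar E_l)$. We need two lemmas, proved at the end of this subsection.

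LEMMA 1. – *For every $\eta>0$ there is $C=C(m,\eta)$ such that, for all $J\ge1$ and $x\ge0$,*

$$\mathbb P\Big(\max_{J\le j\le2J}N(j)>x\Big)\le Ce^{-(1-\eta)x}.$$

LEMMA 2. – *Let $u:(0,\infty)\to[0,b]$ be nonincreasing, and suppose that $V(x)=\int_0^xu$ satisfies $V(x)^2\le2ax$ for all $x$. Then, for $0<d\le1/2$,*

$$\int_0^\infty(u-db)_+^2\le a\Big(\frac12+\log\frac1{2d}\Big),$$

*with equality when $V(x)=\min(bx,\sqrt{2ax})$.*

Sum the bound of Lemma 1 over dyadic $J$ and use admissibility. For some $\eta\in(0,1)$ we obtain, with probability tending to one,

$$(1+\eta)N(j)\le(1-\eta)L_n(j)\quad\text{for all }j\le n/2.\tag{11}$$

We shall also use

$$\varphi(uv)\le(1+\eta)\varphi(u)+2(v-1)^2/\eta\qquad(u>0,\ |v-1|\le\eta/2).\tag{12}$$

To see this, write $\varphi(uv)=\varphi(u)+\varphi(v)+(u-1)(v-1)$. Then apply the inequality $(u-1)s\le\varphi(u)-\log(1-s)-s\le\varphi(u)+s^2$, valid for $|s|\le1/2$, with $s=(v-1)/\eta$.

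Now set

$$\ell=L_n(r^{-2}),\qquad K=\ell/r^2,\qquad w_n(x)=\omega(xK/n)/r,$$

with $w_n(x)=\infty$ for $xK\ge n$. We have $\ell\to\infty$, so $K^{-1/2}=o(r)$. Condition (6) reads

$$\int_0^\infty(1-w_n)_+^2\ge2.\tag{13}$$

In particular $w_n<1$ on $(0,2)$, and $2K\le n$.

#### 4.3.1. A rank of order $K$ is accepted

Let $\delta=\eta^2/(36m)$ and $k_0=\lfloor\delta K\rfloor$. With probability tending to one, $\omega(U_{k_0+1})\le r$. For $k=k_0$ the last block has at least $k_0/(m+1)$ elements, so $\bar E_{m+1}=1+o_P(r)$ uniformly in $j$, by (10). Hence, by (9), $\bar Z_l/\bar Z_{m+1}=\bar E_lv_l$ with $|v_l-1|\le3r$.

Take $c=\bar Z_{m+1}$ in (5). By (11) and (12),

$$\Lambda(j,k_0)\le(1-\eta)L_n(j)+18mjr^2/\eta .$$

If $jr^2\le1$, the last term is at most $\eta L_n(j)$ for large $n$. Otherwise $1<jr^2\le\delta\ell$, so $L_n(j)\ge\ell-\log\ell\ge\ell/2$, and the same bound follows from the choice of $\delta$. Therefore $\hat k\ge k_0$ with probability tending to one.

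#### 4.3.2. Every accepted rank above $k_0$ is accurate

Let $d=e^{-3/2}/2$ if $m=1$, and $d=(m+1)^{-1/2}$ otherwise. Then $b>\kappa_m$ means $(1-d)b>1$.

Choose events of probability tending to one on which the left side of (10) is bounded by a deterministic $o(r)$. We claim that, for large $n$, every accepted $k\ge k_0$ satisfies $|\log H_k|\le br$ on these events.

If not, there are a subsequence, outcomes in these events, and accepted ranks $k\ge k_0$ with $|\log H_k|>br$. From here on the argument is deterministic. By Helly's theorem we may assume that $w_n\to w$ pointwise, with $w$ nondecreasing and $[0,\infty]$-valued. We may also assume that $k/K\to y\in[\delta,\infty]$.

First, we have

$$\int_0^\infty(a-w)_+^2>2\quad\text{for every }a>1.\tag{14}$$

Indeed, if $w\le1$ everywhere the integral is infinite. Otherwise the functions $(1-w_n)_+$ eventually have a common bounded support. Then (13) passes to the limit, and $(a-w)_+\ge a(1-w)_+$ gives (14).

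Next, consider a block of ranks whose endpoints, divided by $K$, tend to $x_1<x_2<\infty$, where $w(x_2+)<\infty$. The mean $\bar Z$ on this block satisfies

$$|\log\bar Z|\le r\Big(\frac1{x_2-x_1}\int_{x_1}^{x_2}w+o(1)\Big).\tag{15}$$

To prove this, note that the mean of the $E_i$ on the block is $1+o(r)$, and that (9) gives

$$|Z_i-E_i|\le(1+o(1))\,rE_i\,w_n(nU_{i+1}/K).$$

Cut the block into a fixed number of nearly equal pieces. On each piece the mean of the $E_i$ tends to one, and $nU_{i+1}/K=i/K+o(1)$. The mean of $|Z_i-E_i|/r$ is thus asymptotically bounded by upper Riemann sums of the monotone function $w$. Refining the pieces gives (15).

Put $u=(b-w)_+$ and $\tau_0=\sup\{x:u(x)>0\}$. We have $\tau_0\le y$. Otherwise $y<\infty$ and $w(y+)<b$, and (15) applied to $\{1,\dots,k\}$ contradicts $|\log H_k|>br$.

Take $x>0$ with $(m+1)x<y$ and $mx<\tau_0$, and let $j=\lfloor xK\rfloor$. Denote by $\bar u_l$ the mean of $u$ on $((l-1)x,lx)$. By (15), $|\log(\bar Z_l/H_k)|\ge r(\bar u_l-o(1))$ for $l\le m$. Consequently

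$$\Lambda(j,k)\ge\frac\ell2\Big(x\sum_{l\le m}\bar u_l^2-o(1)\Big).$$

On the other hand, $L_n(j)\le\ell+|\log(jr^2)|=\ell(1+o(1))$. Since $k$ is accepted,

$$x\sum_{l\le m}\bar u_l^2\le2.\tag{16}$$

*The case $m\ge2$.* Let $\tau=\sup\{x:u(x)>db\}$. Then $2\le\tau\le\tau_0$, because $w\le1$ on $(0,2)$. Inequality (16) holds for all $x<\tau/(m+1)$, which forces $\tau<\infty$. By continuity it holds for $x=\tau/(m+1)$.

Since $u\le b$ on $(0,x)$ and $u\le\bar u_l$ on $(lx,(l+1)x)$, we get $\int_0^\tau u^2\le b^2\tau/(m+1)+2$. On $(0,\tau)$ we have $(u-db)^2\le u^2-d^2b^2$. Therefore

$$\int_0^\infty\big((1-d)b-w\big)_+^2=\int_0^\infty(u-db)_+^2\le2,\tag{17}$$

which contradicts (14).

*The case $m=1$.* We show that $V(x)=\int_0^xu$ satisfies $V(x)^2\le2x$ for all $x$. For $x<\min(y/2,\tau_0)$ this is (16). If $\tau_0\le y/2$ we are done, since $V$ is constant after $\tau_0$.

Suppose $\tau_0>y/2$, so that $y<\infty$. Take $j=\lfloor k/2\rfloor$ and put $\bar u=2V(y/2)/y$. The two ratios $\bar Z_l/H_k$ have the form $1+z$ and $1-zj/(k-j)$, where $|z|\ge r(\bar u-o(1))$ by (15). Counting both blocks in (5) gives $\Lambda(j,k)\ge\frac\ell2(y\bar u^2-o(1))$, whence $y\bar u^2\le2$. By concavity, $V(x)\le x\bar u\le\sqrt{2x}$ on $[y/2,y]$. Finally, $V$ is constant after $y$.

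Lemma 2 with $a=1$ now gives (17), because $\frac12+\log\frac1{2d}=2$. This again contradicts (14).

If the envelopes take only the values $0$ and $\infty$, then $u=b$ on $(0,\tau_0)$. The bound on $V$ gives $\int u^2=b^2\tau_0\le2$, which contradicts (14) for every $b>1$. This proves the assertions on $\hat\gamma$.

#### 4.3.3. Extreme quantiles

Let $j_1=\lceil r^{-2}\rceil$ and $s_1=1/(nr^2)$. By Section 4.3.1, $k'\ge j_1$ with probability tending to one. Since $Z_i/i=H_i-H_{i-1}+H_{i-1}/i$,

$$Y_{j_1+1}-Y_{k'+1}=H_{k'}-H_{j_1}+\sum_{i=j_1}^{k'-1}\frac{H_i}{i+1}.\tag{18}$$

For $j_1\le i\le K$ we have $H_i-\hat\gamma=O_P(r)$ uniformly. This follows from (9), from (10) with $j_1$ in place of $K$, and from the bound on $\hat\gamma$.

For $K<i\le k'$, the acceptance of $\hat k$ gives

$$i\varphi(H_i/\hat\gamma)\le L_n(i)\le2\ell+\log(i/K),$$

so that $|H_i/\hat\gamma-1|\le Cr(K/i)^{1/4}$. The right side of (18) is therefore $\hat\gamma\log(k'/j_1)+O_P(r\log\ell)$.

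Also $U_{j_1+1}=s_1(1+O_P(r))$, and $\omega\le r$ on $(0,2\ell s_1)$. Hence

$$\log\hat x_p=Q(s_1)+\hat\gamma D+O_P(r\log\ell),$$

with a remainder that does not depend on $p$. As $\log x_p=Q(s_1)+\int_p^{s_1}g\,ds/s$, we obtain

$$|\log(\hat x_p/x_p)|\le|\hat\gamma-1|D+\int_p^{s_1}(e^{\omega(s)}-1)\frac{ds}s+O_P(r\log\ell).$$

With probability tending to one, the first two terms total at most $(b+o(1))R$. The last is $o_P(R)$ uniformly in $p$, since $R\ge2r\log(1/r)$. Applying this with a slightly smaller $b$ completes the proof of Theorem 3. ∎

#### 4.3.4. Proof of Lemmas 1 and 2

*Proof of Lemma 1.* – Chernoff's bound gives $\mathbb P(j\varphi(\bar E_l)>x)\le2e^{-x}$. The $m$ blocks are independent, so for each fixed $j$,

$$\mathbb P(N(j)>x)\le Ce^{-(1-\eta)x}.\tag{19}$$

We may assume that $\eta$ is small and $x$ is large. Since $\eta$ is arbitrary, factors polynomial in $x$ are harmless. If $J\le x^3$, a union bound suffices.

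If $J>x^3$, divide the integers of $[J,2J]$ into at most $x+2$ runs of diameter at most $J/x$. Let $j'$ be the first point of the run containing $j$. By Bernstein's maximal inequality, outside an event of probability at most $Cxe^{-cx^2}$,

$$|W_{lj}-W_{lj'}|\le\frac{\eta\sqrt{xJ}}{2m}\quad\text{for all }j\text{ and all }l\le m.$$

The vectors $\xi(j)=(W_{lj}-W_{(l-1)j})_{l\le m}$ then satisfy $|\xi(j)-\xi(j')|\le\eta\sqrt{xJ}$.

Suppose that $N(j')\le(1-2\eta)^2x$. All the block means at $j'$, and hence at $j$, are $1+O(1/x)$. Taylor's formula gives $|\xi(i)|^2=2iN(i)(1+O(1/x))$ for $i=j,j'$. It follows that

$$\sqrt{N(j)}\le(1+O(1/x))\big(\sqrt{N(j')}+\eta\sqrt x\big)<\sqrt x .$$

Applying (19) at the points $j'$ ends the proof. ∎

*Proof of Lemma 2.* – For $c>0$, monotonicity gives

$$\int(u-c)_+=\sup_x\,(V(x)-cx)\le\sup_x\big(\min(bx,\sqrt{2ax})-cx\big).$$

The right side equals $a/(2c)$ for $c\le b/2$, equals $2a(b-c)/b^2$ for $b/2\le c\le b$, and vanishes for $c\ge b$. It remains to integrate, using $(u-db)_+^2=2\int_{db}^\infty(u-c)_+\,dc$. ∎

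### 4.4. Proof of Theorem 2(c)

Now let $\ell=\log\log n$. Let $\mathcal C_n$ consist of all the pairs with $n^{-1/2}\le r\le n^{-1/8}$ and $I(\omega,r)\ge\ell$. By (4), $S_n(\lambda)\le(\log n)^{1-\lambda^2}$ for large $n$, so (iii) holds.

Let $m=1$ and let $L_n$ be admissible. For large $n$ there is $r\in[n^{-1/4},n^{-1/8}]$ with $L_n(r^{-2})\ge\ell$. Otherwise the integral in the definition of admissibility would be at least $\frac14(\log n)^{1-\theta}$. With $K=\ell/r^2$, we then have

$$L_n(j)\ge\ell-\log\ell-|\log(j/K)|.\tag{20}$$

Fix $1<b<\kappa$ and put $d=1-1/b<e^{-3/2}/2$. Choose $a<1$ such that $a(\frac12+\log\frac1{2d})\ge2$. Let $u$ be the right derivative of $\min(bx,\sqrt{2ax})$, replaced by zero where it is less than $db=b-1$. Its support is bounded, and its primitive satisfies $V(x)^2\le2ax$. By the equality case of Lemma 2, $\int(u-b+1)_+^2\ge2$.

Define an envelope and a law by

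$$\omega(s)=r\big(b-u(ns/K)\big),\qquad g(s)=\exp\big(ru(ns/K)\big).$$

Then $(\omega,r)\in\mathcal C_n$, and the law belongs to $\mathcal F(\omega)$ with $\gamma=e^{br}$. We show that the rank $n-1$ is accepted.

The Riemann sum argument used for (15) gives, uniformly in $j$,

$$\sum_{i\le j}(Z_i-E_i)=Kr\big(V(j/K)+o_P(1)\big).\tag{21}$$

We also have $E_i\le Z_i\le e^{br}E_i$. Since $Kr=o(\sqrt n)$, the estimator $H_{n-1}$ and the last block mean $\bar Z_2$ are both $1+O_P(n^{-1/2})$, uniformly in $j\le(n-1)/2$. By (5),

$$\Lambda(j,n-1)\le j\varphi(H_j/\bar Z_2).$$

Let $M$ be a large constant and write $x=j/K$.

If $x\in[1/M,M]$, then (10) and (21) give, uniformly,

$$\Lambda(j,n-1)\le\frac\ell2\Big(\frac{V(x)^2}x+o_P(1)\Big)\le(a+o_P(1))\ell .$$

By (20), this is below $L_n(j)$ with probability tending to one.

For the other values of $x$, write $H_j=\bar E_1v$. With probability tending to one, $|v-1|\le Cr\min(1,1/x)$ for all $j$. By (11) and (12),

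$$\Lambda(j,n-1)\le(1-\eta)L_n(j)+C\ell\min(x,1/x)+O_P(1),$$

uniformly in $j$, with $C$ independent of $M$. Either $\ell\min(x,1/x)\le1$, or $|\log x|\le\log\ell$. In the second case (20) gives $\ell\min(x,1/x)\le2L_n(j)/M$. Since $\inf L_n\to\infty$, these tests also accept with probability tending to one, once $M$ is large enough.

Thus $\hat k=n-1$ with probability tending to one. Then $\hat\gamma=1+o_P(r)$, and $|\log(\hat\gamma/\gamma)|=(b+o_P(1))r$. As $b<\kappa$ was arbitrary, (c) follows. ∎
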